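# A Short Proof of the Multiplier Rule for Benson Proper Efficiency on Real Linear Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the scalarization theorem and the Lagrange multiplier rule of Hernández, Jiménez and Novo for Benson-vectorial proper efficiency of set-valued maps. The ordering cones are pointed, convex and relatively solid. The objective cone has a solid algebraic dual cone or, more generally, a finite-dimensional span. The objective and constraint maps are jointly relatively solid cone-subconvexlike, the constraint map takes its values in the span of its ordering cone, and a generalized Slater condition holds. The weight and the multiplier are obtained together, from the Hahn–Banach theorem and a dimension count. Two of the original hypotheses turn out to be unnecessary.

**Keywords:** Set-valued optimization, proper efficiency, Lagrange multipliers, intrinsic core

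**Mathematics Subject Classification:** 90C29, 90C46

## 1. Introduction

A basic question in vector optimization is whether a properly efficient solution minimizes some strictly positive linear functional, and whether the constraints can then be absorbed by a multiplier. For proper efficiency in the sense of Benson [2], Li [8] answered both questions for cone-subconvexlike set-valued maps in topological linear spaces. Adán and Novo [1] studied proper efficiency in spaces without topology by means of the vector closure, and gave a separation theorem for cones. Building on that theorem, Hernández, Jiménez and Novo proved a scalarization theorem [5, Theorem 5.4 and Corollary 5.5] and a Lagrange multiplier rule [5, Theorem 6.2] for set-valued maps.

Several authors have continued this line of research. Liang and Wan [9] treated a wider class of maps. Novo and Zălinescu [11] improved the separation theorem of [1]. Khazayel, Farajzadeh, Günther and Tammer [6] developed separation results based on the intrinsic core, and Günther, Khazayel and Tammer [4] scalarized a Henig-type notion of proper efficiency. Mohammadi and Soleimani-damaneh [10] identified the vector closure of a relatively solid convex set with its closure in the finest locally convex topology, which makes the classical strong separation theorem available.

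The proof of the multiplier rule in [5] has two stages. The first separates two cones in the objective space, after showing that a certain vector closure is convex, vectorially closed and relatively solid. The second applies an alternative theorem to the scalarized problem and then rules out a vanishing objective multiplier. This requires knowing how intrinsic cores and subconvexlikeness behave under linear maps. The results of [10] allow the first separation to be made with a compact base of the ordering cone, but leave the second stage to be done.

In this work both stages are replaced by one argument in the product of the objective and constraint spaces. The Slater condition provides an order unit whose constraint component is zero. Proper efficiency then forces the gauge of this unit to be positive in every direction of improvement. The Hahn–Banach theorem handles one direction at a time, and a dimension count handles all of them at once. We use no topology, compactness, cone separation theorem or alternative theorem, and no property of the vector closure beyond its definition. The theorems of [5] quoted above follow in full. Two of their hypotheses are not needed: vectorial closedness of the objective cone and, in the multiplier rule, relatively solid subconvexlikeness of the objective on the feasible set.

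The individual tools are classical. The gauge of an order unit is a Minkowski functional, familiar in vector optimization through Gerth and Weidner [3]. Adding positive functionals to produce a strictly positive one is a device found in Krein and Rutman [7]. Lemma 2.3 is a variant of the known fact that bounded sets in the finest locally convex topology are finite dimensional (see [10, Theorem 3.9] and its proof). Our contribution is the way these tools are combined.

Section 2 fixes the notation and proves two elementary lemmas. Section 3 deals with subconvexlike maps. The main argument and the scalarization theorem are in Section 4, and the multiplier rule is deduced in Section 5.

## 2. Notations and preliminaries

All linear spaces are real, and all cones contain the origin. For a nonempty subset $A$ of a linear space $Y$ we write $\operatorname{cone}(A)=\{\lambda a:\lambda\ge0,\ a\in A\}$, and

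$$
\begin{aligned}
\operatorname{cor}(A)&=\{a\in A:\ \forall v\in Y,\ a+tv\in A\text{ for all small }t>0\},\\
\operatorname{icr}(A)&=\{a\in A:\ \forall v\in \operatorname{span}(A-A),\ a+tv\in A\text{ for all small }t>0\},\\
\operatorname{vcl}(A)&=\{b\in Y:\ \exists v\in Y,\ \exists t_n\to0^+,\ b+t_nv\in A\text{ for all }n\}.
\end{aligned}
$$

The set $A$ is *solid* if $\operatorname{cor}(A)\ne\emptyset$, *relatively solid* if $\operatorname{icr}(A)\neq\emptyset$, and *vectorially closed* if $\operatorname{vcl}(A)=A$. In the algebraic dual $Y'$, the set $A^+$ consists of the functionals that are nonnegative on $A$, and $A^{+s}$ of those that are positive on $A\setminus\{0\}$.

From now on, $K\subset Y$ and $D\subset Z$ are pointed relatively solid convex cones. The definition gives $\operatorname{icr}(K\times D)=\operatorname{icr}(K)\times\operatorname{icr}(D)$. We denote by $\mathcal L_+(Z,Y)$ the set of linear maps $T:Z\to Y$ with $T(D)\subset K$.

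Let $X$ be a nonempty set, and let $F:X\to2^Y$ and $G:X\to2^Z$ have nonempty values. We put $(F,G)(x)=F(x)\times G(x)$, $F(E)=\bigcup_{x\in E}F(x)$ for $E\subset X$, and

$$\Omega=\{x\in X:\ G(x)\cap(-D)\ne\emptyset\}.$$

The problems under study are

$$(P)\quad K\text{-Min}\{F(x):x\in X\},\qquad\qquad (CP)\quad K\text{-Min}\{F(x):x\in\Omega\}.$$

**Definition 2.1** ([1, 5]). For $S\subset Y$, let

$$
\begin{aligned}
\operatorname{BeV}(S)&=\{y\in S:\ \operatorname{vcl}(\operatorname{cone}(S-y+K))\cap(-K)=\{0\}\},\\
\operatorname{HuV}(S)&=\{y\in S:\ \operatorname{vcl}(\operatorname{conv}(\operatorname{cone}((S-y)\cup K)))\cap(-K)=\{0\}\}.
\end{aligned}
$$

A pair $(x_0,y_0)$ with $x_0\in\Omega$ and $y_0\in F(x_0)$ is a *Benson-vectorial proper minimizer* of $(CP)$ if $y_0\in\operatorname{BeV}(F(\Omega))$. It is a *Hurwicz-vectorial proper minimizer* if $y_0\in\operatorname{HuV}(F(\Omega))$. For $(P)$, replace $\Omega$ by $X$.

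Every convex cone containing $S-y$ and $K$ contains their sum, so $\operatorname{HuV}(S)\subset\operatorname{BeV}(S)$.

Apart from linear algebra, we use only the Hahn–Banach theorem, in the following form: *if $p:V\to\mathbb R$ is sublinear and $v_0\in V$, there is a linear functional $g\le p$ on $V$ with $g(v_0)=p(v_0)$.*

The first lemma recalls that the points of the intrinsic core of a cone are its order units.

**Lemma 2.2.** *Let $C$ be a convex cone and let $e\in C$.*

(i) *$e\in\operatorname{icr}(C)$ if and only if for each $c\in C$ there is $t>0$ with $te-c\in C$.*

(ii) *If $e\in\operatorname{icr}(C)$, then $\lambda e+c\in\operatorname{icr}(C)$ for all $\lambda>0$ and $c\in C$. Moreover, for each $v\in C-C$ we have $e+\varepsilon v\in\operatorname{icr}(C)$ for all small $\varepsilon>0$.*

**Proof.** (i) For necessity, take $v=-c$ in the definition of $\operatorname{icr}(C)$. Conversely, let $v=c'-c$ with $c,c'\in C$, and let $te-c\in C$. Then $e+\varepsilon v=(1-\varepsilon t)e+\varepsilon(te-c)+\varepsilon c'\in C$ for $0<\varepsilon\le1/t$.

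(ii) The condition in (i) is preserved when $e$ is multiplied by a positive number or increased by an element of $C$. The second claim follows from the first, because $e+\varepsilon v=\frac12e+\frac12(e+2\varepsilon v)$. □

**Lemma 2.3.** *If $\operatorname{cor}(K^+)\ne\emptyset$, then $\operatorname{span}(K)$ is finite dimensional.*

**Proof.** Let $\ell\in\operatorname{cor}(K^+)$, and suppose that $K$ contains a linearly independent sequence $(k_n)$. Choose $h\in Y'$ with $h(k_n)=-n\ell(k_n)-1$ for all $n$. For some $t>0$ we have $\ell+th\in K^+$. But $(\ell+th)(k_n)=(1-tn)\ell(k_n)-t<0$ when $n\ge1/t$, a contradiction. □

## 3. Cone-subconvexlike set-valued maps

Let $Q$ be a relatively solid convex cone in a linear space $W$, and let $H:X\to2^W$.

**Definition 3.1** ([5]). The map $H$ is *$Q$-subconvexlike* on $X$ if there is $q_0\in\operatorname{icr}(Q)$ such that

$$\varepsilon q_0+\alpha H(x)+(1-\alpha)H(x')\subset H(X)+Q$$

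for all $x,x'\in X$, $\alpha\in(0,1)$ and $\varepsilon>0$. It is *relatively solid $Q$-subconvexlike* if, in addition, $\operatorname{icr}(H(X)+\operatorname{icr}(Q))\neq\emptyset$.

We need one implication of [5, Proposition 3.2], and we include its proof.

**Proposition 3.2.** *If $H$ is $Q$-subconvexlike on $X$, then $H(X)+\operatorname{icr}(Q)$ is convex.*

**Proof.** Let $w,w'\in H(X)$, $q,q'\in\operatorname{icr}(Q)$ and $\alpha\in(0,1)$. By Lemma 2.2(ii), there is $\varepsilon>0$ such that $r=\alpha q+(1-\alpha)q'-\varepsilon q_0\in\operatorname{icr}(Q)$. Hence

$$\alpha(w+q)+(1-\alpha)(w'+q')=[\varepsilon q_0+\alpha w+(1-\alpha)w']+r\in H(X)+Q+\operatorname{icr}(Q).$$

Finally, $Q+\operatorname{icr}(Q)\subset\operatorname{icr}(Q)$ by the same lemma. □

## 4. Scalarization

We scalarize the constrained problem directly, under the following assumptions.

- **(A1)** $\operatorname{cor}(K^+)\ne\emptyset$ or, more generally (Lemma 2.3), $\operatorname{span}(K)$ is finite dimensional.
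- **(A2)** $(F,G)$ is relatively solid $K\times D$-subconvexlike on $X$.
- **(A3)** $G(X)\subset\operatorname{span}(D)$, and the generalized Slater condition $G(X)\cap(-\operatorname{icr}(D))\ne\emptyset$ holds.

**Theorem 4.1.** *Assume* (A1)–(A3). *If $(x_0,y_0)$ is a Benson-vectorial proper minimizer of $(CP)$, then there exist $\varphi\in K^{+s}$ and $\psi\in D^+$ such that*

$$\varphi(y)+\psi(z)\ge\varphi(y_0)\quad\text{for all }(y,z)\in(F,G)(X).\tag{1}$$

**Proof.** Replacing $F$ by $F-y_0$, we may suppose that $y_0=0$. Put

$$S=(F,G)(X),\qquad Q=K\times D,\qquad A=S+\operatorname{icr}(Q),\qquad C=\operatorname{cone}(A).$$

By Proposition 3.2, $C$ is a convex cone. Since $A+Q\subset A$, we have $Q\subset C-C$. Moreover,

$$(y,0)\in C\ \Longrightarrow\ y\in\operatorname{cone}(F(\Omega)+K),\tag{2}$$

because a point of $(F,G)(x)+Q$ can have second component zero only if $x\in\Omega$.

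*Step 1. There is a point $e=(e_1,0)\in\operatorname{icr}(C)$.*

By (A2), we can choose $u=(u_1,u_2)\in\operatorname{icr}(A)$. For each $a\in A$ there is $t>0$ with $u+t(u-a)\in A$, so that $(1+1/t)u-a\in C$. By Lemma 2.2(i), $u\in\operatorname{icr}(C)$.

By (A3), $u_2\in D-D$, and there is $(\bar y,\bar z)\in S$ with $-\bar z\in\operatorname{icr}(D)$. Hence $d=-\bar z-\varepsilon u_2\in\operatorname{icr}(D)$ for some $\varepsilon>0$. Take any $k_0\in\operatorname{icr}(K)$. Then $(\bar y+k_0,\bar z+d)\in A$, and Lemma 2.2(ii) gives

$$e:=\varepsilon u+(\bar y+k_0,\bar z+d)\in\operatorname{icr}(C).$$

The second component of $e$ is zero by the choice of $d$.

*Step 2. For each $k\in K\setminus\{0\}$ there is $f\in C^+$ with $f(k,0)>0$.*

On the subspace $V=C-C$ define

$$p(v)=\inf\{t>0:\ v+te\in C\}.$$

This function is finite because $e\in\operatorname{icr}(C)$. It is sublinear and vanishes on $C$ because $C$ is a convex cone.

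If $p(-k,0)=0$, then $(-k+t_ne_1,0)\in C$ for some $t_n\to0^+$. By (2), this gives $-k\in\operatorname{vcl}(\operatorname{cone}(F(\Omega)+K))$, which contradicts $0\in\operatorname{BeV}(F(\Omega))$. So $p(-k,0)>0$. The Hahn–Banach theorem yields a linear $g\le p$ on $V$ with $g(-k,0)>0$. Any linear extension $f$ of $-g$ to $Y\times Z$ has the required properties.

*Step 3. A single $f\in C^+$ serves for all $k\in K\setminus\{0\}$.*

Every $f\in C^+$ is nonnegative on $S$ and on $Q$. Indeed, for $s\in S$, $q\in Q$ and $q_0\in\operatorname{icr}(Q)$ we have

$$f(s)+\lambda f(q)+\varepsilon f(q_0)\ge0\qquad(\lambda\ge0,\ \varepsilon>0).$$

Let $\varepsilon\to0$. Then $\lambda=0$ gives $f(s)\ge0$, and $\lambda\to\infty$ gives $f(q)\ge0$.

By (A1), we can choose $f\in C^+$ for which

$$N(f)=\operatorname{span}\{k\in K:\ f(k,0)=0\}$$

has the least possible finite dimension. Suppose that $f(k,0)=0$ for some $k\in K\setminus\{0\}$, and take $f'\in C^+$ with $f'(k,0)>0$ by Step 2. Both functionals are nonnegative on $K\times\{0\}$, so

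$$N(f+f')\subset N(f)\cap\ker f'(\cdot,0).$$

The right-hand side is a proper subspace of $N(f)$, since it omits $k$. This contradicts the choice of $f$.

Thus $\varphi=f(\cdot,0)\in K^{+s}$ and $\psi=f(0,\cdot)\in D^+$, and the nonnegativity of $f$ on $S$ is (1). □

The passage from a scalar minimum back to proper efficiency is standard (compare [5, Theorem 5.2]) and needs none of (A1)–(A3).

**Proposition 4.2.** *If $\varphi\in K^{+s}$ attains its minimum over $S\subset Y$ at $y_0\in S$, then $y_0\in\operatorname{HuV}(S)$.*

**Proof.** The set $\{y:\varphi(y)\ge0\}$ is a vectorially closed convex cone. It contains $(S-y_0)\cup K$ and meets $-K$ only at $0$. □

**Corollary 4.3.** *Assume* (A1), *and let $F$ be relatively solid $K$-subconvexlike on $X$. Let $x_0\in X$ and $y_0\in F(x_0)$. Then $(x_0,y_0)$ is a Benson-vectorial proper minimizer of $(P)$ if and only if some $\varphi\in K^{+s}$ attains its minimum over $F(X)$ at $y_0$.*

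**Proof.** For necessity, apply Theorem 4.1 with $Z=D=\{0\}$ and $G(x)=\{0\}$, noting that $\operatorname{icr}(\{0\})=\{0\}$. Sufficiency follows from Proposition 4.2. □

This contains [5, Theorem 5.4 and Corollary 5.5], where $K^+$ is assumed to be solid and $K$ to be vectorially closed. A classical example shows that (A1) cannot simply be deleted.

**Example 4.4.** Let $Y$ be the space of bounded real functions on an uncountable set $\Gamma$. The cone $K$ of nonnegative functions is pointed, solid and vectorially closed. The constant map $F(x)=\{0\}$ is relatively solid $K$-subconvexlike, and $0\in\operatorname{BeV}(F(X))$. If $\varphi\in K^+$, every finite sum of values $\varphi(\mathbf 1_{\{\gamma\}})$ over distinct points $\gamma$ is at most $\varphi(\mathbf 1_\Gamma)$. So only countably many of these values are positive, and $K^{+s}=\emptyset$.

## 5. Lagrange multiplier rules

To each $T\in\mathcal L_+(Z,Y)$ we associate the unconstrained problem

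$$(P_T)\quad K\text{-Min}\{(F+T\circ G)(x):\ x\in X\}.$$

**Theorem 5.1.** *Assume* (A1)–(A3), *and let $x_0\in\Omega$ and $y_0\in F(x_0)$. The following statements are equivalent:*

(a) *$(x_0,y_0)$ is a Benson-vectorial proper minimizer of $(CP)$.*

(b) *There is $T\in\mathcal L_+(Z,Y)$ such that $0\in T(G(x_0))$ and $(x_0,y_0)$ is a Hurwicz-vectorial proper minimizer of $(P_T)$.*

**Proof.** (a) ⇒ (b). If $K=\{0\}$, then $T=0$ works. Otherwise, take $\varphi$ and $\psi$ from Theorem 4.1, choose $k\in K$ with $\varphi(k)=1$, and define $T(z)=\psi(z)k$. Then $T\in\mathcal L_+(Z,Y)$.

Let $z_0\in G(x_0)\cap(-D)$. We have $\psi(z_0)\le0$, while (1) at $(y_0,z_0)$ gives $\psi(z_0)\ge0$. Hence $T(z_0)=0$, so $0\in T(G(x_0))$ and $y_0\in(F+T\circ G)(x_0)$. Since $\varphi(y+T(z))=\varphi(y)+\psi(z)$, inequality (1) says that $\varphi$ attains its minimum over $(F+T\circ G)(X)$ at $y_0$. Proposition 4.2 now gives (b).

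(b) ⇒ (a). If $x\in\Omega$, $y\in F(x)$ and $z\in G(x)\cap(-D)$, then $y=(y+T(z))+T(-z)$ with $T(-z)\in K$. Therefore

$$F(\Omega)-y_0+K\subset(F+T\circ G)(X)-y_0+K.$$

As $y_0\in\operatorname{HuV}((F+T\circ G)(X))\subset\operatorname{BeV}((F+T\circ G)(X))$, it follows that $y_0\in\operatorname{BeV}(F(\Omega))$. □

**Remark 5.2.** The implication (a) ⇒ (b) contains [5, Theorem 6.2]. That theorem assumes $\operatorname{cor}(K^+)\ne\emptyset$, condition (A2), the generalized Slater condition, and

$$\operatorname{aff}(D)=\operatorname{aff}(G(X)+\operatorname{icr}(D)).$$

Since $\operatorname{aff}(D)=\operatorname{span}(D)$, this equality gives $z+d\in\operatorname{span}(D)$ for all $z\in G(X)$ and $d\in\operatorname{icr}(D)$. Hence $G(X)\subset\operatorname{span}(D)$, and (A1)–(A3) all hold. The two remaining hypotheses in [5], that $K$ is vectorially closed and that $F$ is relatively solid $K$-subconvexlike on $\Omega$, have not been used.
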